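\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}{\mathbf 1}

\title{\textbf{Cox Regression without Covariate Overlap: Borrowing from an Auxiliary Outcome through an Unknown Nonlinear Link}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auxiliary outcome can be brought into Cox regression by assuming that the two outcomes have equal or proportional baseline covariate effects. We assume instead that one effect is an unknown smooth function of the other. Let a binary treatment have constant, unknown effects on the auxiliary mean and on the log hazard. If treatment is determined by the covariates, neither outcome alone identifies its treatment effect. We show that together they identify both effects when the arms share a range of prognosis and the link is, for example, strictly convex. Under bounds on the density of the prognostic score, and with censoring that depends on the covariates only through treatment and that score, we construct an estimator with error $O_p(n^{-1/2}+e_n^2)$. Here $e_n$ is the $L_2$ error of an arbitrary regression estimator for the auxiliary outcome. No propensity score, covariate overlap or joint likelihood is needed. For strongly convex links with Lipschitz derivative, $s$-H\"older covariate effects in dimension $d$, and otherwise unrestricted designs, we prove that the minimax rate exponent is $\min\{1/2,\,2s/(2s+d)\}$. With independent Gaussian auxiliary errors, we also find the semiparametric information. Borrowing through an unknown link adds nothing in a randomized trial, whereas without overlap it can raise the information from zero to a positive value.
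\end{abstract}

\noindent\textbf{Keywords:} auxiliary outcome; information borrowing; minimax rate; positivity; prognostic score; semiparametric inference.

\section{Introduction}
\label{sec:intro}

Treated and untreated patients do not always have comparable covariates. Treatment may follow a clinical rule, or a single-arm trial may be compared with a cohort recruited under other criteria. A Cox model with a nonparametric covariate effect then absorbs the treatment effect, and the hazard ratio cannot be estimated. Such studies often record a second outcome, such as a laboratory response. We ask whether this outcome can make up for the missing overlap, even though treatment also changes it by an unknown amount.

Our starting point is the work of \citet{wang2026}. They combine a partially linear model for an auxiliary outcome with a partially linear Cox model, and penalize the difference between the two covariate effects. When these effects are equal and the outcome scores satisfy information and orthogonality conditions, the penalty does not increase the asymptotic variance of the Cox coefficient. The gains in their randomized simulations are below ten percent. They also point out that equality depends on the scale of the auxiliary outcome, and they leave an unknown proportionality factor as an extension. We remove the choice of scale entirely by considering
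\begin{align}
Y&=\alpha_0Z+f(X)+\varepsilon,\qquad \E(\varepsilon\mid Z,X)=0,\label{eq:aux}\\
\lambda(t\mid Z,X)&=\lambda_0(t)\exp[\beta_0Z+\psi\{f(X)\}],\label{eq:cox}
\end{align}
where $Z\in\{0,1\}$, and the prognostic score $f$, the link $\psi$ and the baseline hazard $\lambda_0$ are unknown.

The main idea is geometric. Plot each subject's log relative hazard against the conditional mean of that subject's auxiliary outcome. Controls lie on the graph of $\psi$, and treated subjects lie on the same graph translated by $(\alpha_0,\beta_0)$. Each curve is learned at the covariate values of its own arm. A straight line can slide along itself, so equal or proportional effects leave the translation undetermined. A strictly convex curve cannot.

Several lines of work are related. Efficiency theory for the partially linear Cox model \citep{sasieni1992,huang1999} requires treatment to vary given the covariates, and overlap becomes more restrictive as covariates are added \citep{damour2021}. Overlap of a prognostic score is known to suffice for adjustment \citep{hansen2008,wu2022,clivio2026}, but some model is then needed to extend the score to covariate values at which no control is observed. \citet{shirota2026} studies borrowing from a second population under limited overlap. Arms can also be aligned by an outcome that treatment does not affect \citep{athey2006}, and confounding can be addressed with several conditionally independent outcomes \citep{zhou2024}. The observation that a nonlinear curve determines its own translation comes from shape-invariant regression \citep{hardle1990,pinkse1995}, where the abscissa is observed. Here the abscissa is a multivariate regression function, that is, a generated covariate \citep{mammen2016}; see \citet{escanciano2016} for identification through nonlinearity in other two-step models. To our knowledge, identification without overlap from the pair \eqref{eq:aux}--\eqref{eq:cox}, and the corresponding optimal rate, have not been established before.

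We obtain three main results. All assume bounded parameters, a link with Lipschitz derivative, and censoring that depends on the covariates only through treatment and, smoothly, through the score.
\begin{enumerate}[label=(\roman*)]
\item With independent Gaussian auxiliary errors, the information has two parts, up to constant factors. One comes from covariate overlap. The other comes from variation of the propensity score among subjects with the same prognosis. The gain from borrowing is exactly zero under randomization.
\item Suppose the arms share an interval of scores with densities bounded above and below, and the link is strictly convex or concave, or meets a weaker nonlinearity condition. Then an explicit estimator has error $O_p(n^{-1/2}+e_n^2)$, whatever the assignment mechanism and the dependence between the outcomes. With suitable tuning, it is asymptotically normal when $e_n=o_p(n^{-1/4})$.
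\item For strongly convex links and $s$-H\"older scores in dimension $d$, this estimator attains the minimax exponent. Root-$n$ estimation is possible for $s>d/2$ and impossible for $s<d/2$.
\end{enumerate}
The last result shows that the exponent in the familiar $n^{-1/4}$ requirement on the nuisance estimator cannot be lowered in this problem. In many other semiparametric problems, higher-order corrections do lower it \citep{robins2008}.

Section~\ref{sec:model} gives the model, the identification result and the estimator. Section~\ref{sec:theory} contains the asymptotic theory. All proofs are in the appendices.

\section{Model and estimation}
\label{sec:model}

\subsection{Outcome models}

We observe $n$ independent copies of $O=(Y,\widetilde T,\Delta,Z,X)$, where $\widetilde T=\min(T,C)$, $\Delta=\ind(T\le C)$, and the censoring time $C$ is at most $\tau$. Both arms have positive probability. The covariate $X$ takes values in an arbitrary measurable space. Write $\theta_0=(\alpha_0,\beta_0)^\top$ and
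\[
U=f(X),\qquad \mu=\alpha_0Z+U,\qquad \varrho=\exp\{\beta_0Z+\psi(U)\},\qquad \pi(X)=\Pp(Z=1\mid X).
\]
Put $N(t)=\ind(\widetilde T\le t,\Delta=1)$, $R(t)=\ind(\widetilde T\ge t)$, $\Lambda_0(t)=\int_0^t\lambda_0$ and $M(t)=N(t)-\int_0^tR\varrho\,d\Lambda_0$. Empirical averages are denoted by $\Pn$.

\begin{assumption}[Regularity]
\label{ass:reg}
Equations \eqref{eq:aux}--\eqref{eq:cox} hold. For a constant $L\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $|\alpha_0|$, $|\beta_0|$, $|U|$ and $\E(\varepsilon^4\mid Z,X)$ are at most $L$, and $L^{-1}\le\Lambda_0(\tau)\le L$;
\item $|\psi(0)|\le L$, $|\psi'(0)|\le L$, and $\psi'$ is $L$-Lipschitz on $\R$;
\item $T\perp C\mid(Z,X)$, and for $t\le\tau$ the probability $\Pp(C\ge t\mid Z,X)$ is a function of $(t,Z,U)$ that is at least $L^{-1}$ and is $L$-Lipschitz in $U$.
\end{enumerate}
\end{assumption}

It follows that $r(t\mid Z,U)=\E\{R(t)\mid Z,X\}$ is bounded away from zero and Lipschitz in $U$. The dependence between $\varepsilon$ and $(T,C)$ is unrestricted, and so is $\pi$. We say that there is \emph{no overlap} when $Z$ is almost surely a function of $X$. Replacing $X$ by $(Z,X)$ shows that this case includes studies in which the arms have different score functions or record different covariates.

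\subsection{Identification}

Without overlap, any multiple of $Z$ can be absorbed into a covariate effect. The two separate partially linear models therefore leave $\theta_0$ unrestricted. The link changes this conclusion.

\begin{proposition}
\label{prop:id}
Suppose Assumption~\ref{ass:reg} holds and the supports $S_0,S_1$ of $U$ in the two arms are intervals whose intersection has positive length. Consider all representations \eqref{eq:aux}--\eqref{eq:cox} of the observed law with conditionally independent censoring, a link with Lipschitz derivative, and score supports that meet in an interval of positive length. If $(\alpha_0+a,\beta_0+b)$ occurs in such a representation, then $S_0\cap(S_1-a)$ has positive length and
\begin{equation}
\psi(u+a)=\psi(u)+b\qquad\text{for all }u\in S_0\cap(S_1-a).
\label{eq:id}
\end{equation}
If there is no overlap, the converse also holds.
\end{proposition}

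Thus $\theta_0$ is identified if $\psi$ is strictly convex or concave. It is also identified if $\psi$ is real analytic and $\psi'$ has no nonzero period. If there is no overlap and $\psi$ is affine with slope $c\ne0$, only $\beta_0-c\alpha_0$ is point identified. The argument relies on the treatment effects being constant, as they are in the model of \citet{wang2026}.

\subsection{Grouped estimation}
\label{sec:est}

We need a quantitative form of the common range of prognosis. The length of an interval $B$ is denoted by $|B|$.

\begin{assumption}[Prognostic overlap]
\label{ass:overlap}
For $z=0,1$, there are compact intervals $I_z\subset\operatorname{int}I_z^+$ such that $\Pp(Z=z,\mu\in\cdot)$ has a density $p_z$ on $I_z^+$ with $L^{-1}\le p_z\le L$. For some $\ell>0$, $|I_0\cap(I_1-\alpha_0)|>\ell$. The intervals, $\ell$ and $L$ are known.
\end{assumption}

Choose $0=t_0<\dots<t_J=\tau$ with $\Lambda_j=\Lambda_0(t_j)-\Lambda_0(t_{j-1})>0$. The choice $J=1$ is always allowed. The curves to be aligned are
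\[
\eta_{zj}(m)=\log\Lambda_j+\beta_0z+\psi(m-\alpha_0z).
\]
We estimate their integrals by joining group means, a use of grouping that goes back to \citet{wald1940}. Fix a sequence $h_n$ with
\begin{equation}
h_n=o(n^{-1/4}),\qquad h_n\ge n^{-4/15}\ \text{ for large }n.
\label{eq:h}
\end{equation}
Split the data into two parts of size $n'=\lceil n/\log n\rceil$ and a main part of size $n_*=n-2n'$.

\paragraph{Step 1: regression.} Use the first part to construct any estimator $\widehat\mu(Z,X)$ of $\mu=\E(Y\mid Z,X)$. Its error is $e_n=\{\int(\widehat\mu-\mu)^2\,d\Pp\}^{1/2}$.

\paragraph{Step 2: grouping.} In arm $z$, an interval $B$ defines the group $\{Z=z,\widehat\mu\in B\}$. Intervals are taken half-open. Call $B$ \emph{accepted} if its group contains at least a fraction $|B|/(4L)$ of the second part, and the mean of $Y$ over these subjects is within $2|B|$ of the midpoint of $B$.

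Start with $I_z^+$ at level zero. At stage $l=0,1,\ldots$, as long as $2^{-l}|I_z^+|>h_n$, bisect every interval of level $l$ whose halves are both accepted and whose neighbors at the start of the stage also have level $l$. Denote the final intervals, from left to right, by $B_1,\ldots,B_K$.

\paragraph{Step 3: integration.} In the main part, let $\bar Y_k$ be the mean of $Y$ in the group of $B_k$. Let $\widehat A_{kj}$ be the increment of that group's Nelson--Aalen estimator over $(t_{j-1},t_j]$. For $w$ supported in $I_z$, estimate $\int w\eta_{zj}$ by
\begin{equation}
\widehat{\mathcal L}_{zj}(w)=\frac12\sum_{k=2}^{K-1}\log\widehat A_{kj}\int_{\bar Y_{k-1}}^{\bar Y_{k+1}}w(m)\,dm .
\label{eq:L}
\end{equation}
The integrals are oriented, and undefined terms are set to zero.

\paragraph{Step 4: alignment.} A \emph{weight system} consists of infinitely differentiable functions $w_{zj}:\R\to\R^q$, compactly supported in $(0,1)$, such that
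\begin{equation}
\sum_{z,j}w_{zj}\equiv0,\qquad \sum_z\int w_{zj}=0\quad\text{for each }j.
\label{eq:weights}
\end{equation}
Put $w_1=\sum_jw_{1j}$, $I(a)=I_0\cap(I_1-a)$, $\mathcal A=\{a:|I(a)|\ge\ell\}$ and $\Theta=\mathcal A\times[-2L,2L]$. Let $u_a$ be the increasing affine map of $[0,1]$ onto $I(a)$, and let $w^a_{zj}(m)=|I(a)|^{-1}w_{zj}\{u_a^{-1}(m-az)\}$. The estimator $\widehat\theta=(\widehat\alpha,\widehat\beta)^\top$ minimizes over $\Theta$ the Euclidean norm of
\[
\widehat\Psi(a,b)=\sum_{z,j}\widehat{\mathcal L}_{zj}(w^a_{zj})-b\int w_1 .
\]

By \eqref{eq:weights}, replacing $\widehat{\mathcal L}_{zj}(w)$ by $\int w\eta_{zj}$ gives the population criterion
\begin{equation}
\Psi(a,b)=\int_0^1w_1(v)\bigl[\psi\{u_a(v)+a-\alpha_0\}-\psi\{u_a(v)\}+\beta_0-b\bigr]\,dv .
\label{eq:Psi}
\end{equation}
Since $\psi'$ and $a\mapsto u_a$ are Lipschitz,
\begin{equation}
\Psi(\theta)=\Gamma(\theta-\theta_0)+O(|\theta-\theta_0|^2),\qquad
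\Gamma=\int_0^1w_1(v)\bigl(\psi'\{u_{\alpha_0}(v)\},\,-1\bigr)\,dv .
\label{eq:Gamma}
\end{equation}
Call the system \emph{identifying} if $\theta_0$ is the only zero of $\Psi$ in $\Theta$ and $\Gamma$ has rank two. In that case $c_\Psi=\inf_{\theta\ne\theta_0}|\Psi(\theta)|/|\theta-\theta_0|$ is positive.

\begin{lemma}
\label{lem:weights}
Let Assumptions~\ref{ass:reg} and \ref{ass:overlap} hold.
\begin{enumerate}[label=(\roman*)]
\item Let $J=1$ and $w_{11}=-w_{01}=(\phi,-\phi')^\top$, where $\phi$ is a smooth density compactly supported in $(0,1)$. This system is identifying for every strictly convex or concave link. If $\psi''\ge L^{-1}$ almost everywhere, then $c_\Psi$ has a positive lower bound depending only on $L$ and $\ell$.
\item More generally, an identifying system exists if $\psi$ is not affine on $I(\alpha_0)$ and, for each $a\in\mathcal A\setminus\{\alpha_0\}$, the function $\psi(\cdot+a-\alpha_0)-\psi$ is nonconstant on $I(a)$.
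\end{enumerate}
\end{lemma}

\section{Asymptotic properties}
\label{sec:theory}

\subsection{Information supplied by the auxiliary outcome}

To calculate information we specify a likelihood. The estimator and its rate do not require the following condition.

\begin{assumption}[Gaussian benchmark]
\label{ass:gauss}
The error $\varepsilon$ is $N(0,\sigma^2)$, with $\sigma>0$, and is independent of $(Z,X,T,C)$.
\end{assumption}

Let $\mathcal I$ be the efficient information matrix for $\theta_0$ when $f$, $\psi$, $\Lambda_0$ and $\sigma$ are unknown. As usual, the laws of $(Z,X)$ and of $C$ given $(Z,X)$ are left unrestricted in this calculation. The information for $\beta_0$ is $\mathcal I_\beta=\inf_a(a,1)\mathcal I(a,1)^\top$. In the separate partially linear Cox model it is
\begin{equation}
\mathcal I_{\rm sep}=\inf_{g,l}\E\int\{Z+g(X)+l(t)\}^2\,dN(t).
\label{eq:sep}
\end{equation}

\begin{theorem}
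\label{thm:info}
Under Assumptions~\ref{ass:reg} and \ref{ass:gauss}, for all $(a,b)\in\R^2$,
\begin{equation}
(a,b)\,\mathcal I\,(a,b)^\top\asymp(a^2+b^2)\,\E\{\pi(1-\pi)\}+\E\bigl[\{b-a\psi'(U)\}^2\Var\{\pi(X)\mid U\}\bigr],
\label{eq:info}
\end{equation}
with constants depending only on $L$ and $\sigma$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $\pi(X)$ is a function of $U$, as under simple randomization, then $\mathcal I_\beta=\mathcal I_{\rm sep}$.
\item If there is no overlap, then $\mathcal I_{\rm sep}=0$. In this case $\mathcal I$ is positive definite if and only if the event $\{\Var(Z\mid U)>0\}$ has positive probability and $\psi'(U)$ is not almost surely constant on it.
\end{enumerate}
\end{theorem}

By part (i), under these assumptions any first-order gain in a randomized trial comes from knowledge of the link. The second term in \eqref{eq:info} shows where borrowing has more to offer. It allows comparisons between subjects who have the same prognosis but different covariates and different chances of treatment.

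\subsection{Rate of convergence and limiting distribution}

Define
\begin{equation}
\Phi(O)=\sum_{j=1}^J\frac{w^{\alpha_0}_{Zj}(\mu)}{p_Z(\mu)}\,D_j,\qquad
D_j=\frac1{\Lambda_j}\int_{t_{j-1}}^{t_j}\frac{dM(t)}{r(t\mid Z,U)\varrho}-\psi'(U)\varepsilon,
\label{eq:Phi}
\end{equation}
with $\Phi=0$ when $\mu\notin I_Z$.

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{ass:reg} and \ref{ass:overlap} and condition \eqref{eq:h} hold, and the weight system is identifying.
\begin{enumerate}[label=(\roman*)]
\item For any regression estimator in Step 1,
\[
|\widehat\theta-\theta_0|=O_p(n^{-1/2}+e_n^2).
\]
This bound is uniform over laws that share the constants and intervals in the assumptions, and for which $c_\Psi$ and $\min_j\Lambda_j$ are bounded away from zero.
\item If $e_n=o_p(h_n)$, then
\[
\sqrt n(\widehat\theta-\theta_0)=-(\Gamma^\top\Gamma)^{-1}\Gamma^\top\sqrt n\,\Pn\Phi+o_p(1)\rightsquigarrow N(0,V),
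\]
where $V=(\Gamma^\top\Gamma)^{-1}\Gamma^\top\E(\Phi\Phi^\top)\Gamma(\Gamma^\top\Gamma)^{-1}$.
\end{enumerate}
\end{theorem}

A sequence $h_n$ as in part (ii) exists whenever $e_n=o_p(n^{-1/4})$. The only multivariate function that is estimated is the auxiliary mean. The factors $1/p_Z$ and $\psi'$ in \eqref{eq:Phi} arise from the spacings of the polygon in \eqref{eq:L}.

For a confidence interval, apply the procedure to a fixed number, at least two, of disjoint batches of equal size. By part (ii), the average of the estimates has the same limiting distribution. Student's $t$ interval for $\beta_0$ is then asymptotically exact when $V_{22}>0$.

\subsection{Efficiency without overlap}

\begin{theorem}
\label{thm:eff}
Suppose Assumptions~\ref{ass:reg} and \ref{ass:gauss} hold, there is no overlap, and $\psi$ is strictly convex or concave. Suppose also that the measures $\Pp(Z=z,U\in\cdot)$ are supported on the same interval $S$, with densities between $L^{-1}$ and $L$ there. Then, for every $\kappa>0$, there are intervals satisfying Assumption~\ref{ass:overlap} and an identifying weight system for which $\norm{V-\mathcal I^{-1}}<\kappa$.
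\end{theorem}

The information bound is therefore sharp in this setting. The nearly optimal weights depend on the underlying law, and we do not study their selection from the data.

\subsection{Minimax rate}

Let $\mathcal P_s$ be the class of laws satisfying Assumptions~\ref{ass:reg} and \ref{ass:overlap}, with $I_z=[1/4,3/4]$, $I_z^+=[1/8,7/8]$ and $\ell=1/4$, for which
\[
X\in[-L,L]^d,\qquad \norm f_{C^s}\le L,\qquad \psi''\ge L^{-1}\ \text{almost everywhere}.
\]
Here $C^s$ is the H\"older space of order $s>0$ on $[-L,L]^d$, and $L$ is sufficiently large in terms of $s$ and $d$. The law of $(Z,X)$ is otherwise arbitrary, and need not have a density.

\begin{theorem}
\label{thm:minimax}
Let $\gamma=\min\{1/2,\,2s/(2s+d)\}$.
\begin{enumerate}[label=(\roman*)]
\item Use the weights in Lemma~\ref{lem:weights}(i), $h_n=n^{-1/4}/\log n$, and a piecewise polynomial regression tuned to $s$. Then, uniformly over $\mathcal P_s$,
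\[
|\widehat\beta-\beta_0|=O_p\bigl\{n^{-1/2}+(n^{-1}\log^2n)^{2s/(2s+d)}\bigr\}.
\]
If $s>d/2$, Theorem~\ref{thm:main}(ii) applies at every law in $\mathcal P_s$.
\item For every $\kappa>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup_{P\in\mathcal P_s}P\bigl(|\widetilde\beta-\beta_0|>n^{-\gamma-\kappa}\bigr)\ge\tfrac12,
\]
where the infimum is over all estimators. This remains true over the subclass with no overlap that satisfies Assumption~\ref{ass:gauss}.
\end{enumerate}
\end{theorem}

The theorem determines the exponent for every $s$ and $d$. It does not determine subpolynomial factors, or whether the root-$n$ rate is attained at $s=d/2$.

\appendix
\section{Proofs of the main results}

Throughout, $C$ and $c$ denote positive constants that may change from line to line. The analysis of \eqref{eq:L} is summarized in Proposition~\ref{prop:curve}, which is proved in Appendix~\ref{app:group}.

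\subsection*{Proof of Proposition~\ref{prop:id}}
\begin{proof}
The observed law determines $\mu$ and $\Lambda_0(\tau)\varrho$ almost surely. In a representation with parameter $(\alpha_0+a,\beta_0+b)$, the score must therefore be $U-aZ$, with supports $S_0$ and $S_1-a$. By continuity, its link $\widetilde\psi$ satisfies, for some constant $c_0$,
\[
\widetilde\psi(u)=\psi(u)+c_0\ \text{ on }S_0,\qquad
\widetilde\psi(u)=\psi(u+a)-b+c_0\ \text{ on }S_1-a .
\]
This gives \eqref{eq:id}.

Conversely, under \eqref{eq:id} these two formulas, with $c_0=0$, agree on an interval of positive length. They define a function with Lipschitz derivative on the union of the two intervals, which we extend linearly to $\R$. Without overlap, $U-aZ$ is a function of $X$. This score and this link reproduce the conditional mean and the hazard.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:weights}}
\begin{proof}
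For (i), integration by parts shows that the second coordinate of $\Psi(a,b)$ is
\[
|I(a)|\int\phi(v)\bigl[\psi'\{u_a(v)+a-\alpha_0\}-\psi'\{u_a(v)\}\bigr]\,dv .
\]
As $\psi'$ is strictly monotone, this vanishes only at $a=\alpha_0$. Its derivative there is $|I(\alpha_0)|\int\phi\,\psi''(u_{\alpha_0})$, which is nonzero because $\psi'$ is also absolutely continuous. The first coordinate is $\beta_0-b+O(|a-\alpha_0|)$. Hence the system is identifying. If $\psi''\ge L^{-1}$, the second coordinate is at least $\ell|a-\alpha_0|/L$ in absolute value, which gives the bound on $c_\Psi$.

For (ii), the functions $1$ and $\psi'$ are linearly independent on $I(\alpha_0)$. We can thus choose two test functions for which $\Gamma$ is nonsingular. Then $\Psi$ has no other zero in a neighborhood of $\theta_0$. At each remaining point of $\Theta$, the bracket in \eqref{eq:Psi} is a nonzero continuous function. Some test function therefore makes $\Psi$ nonzero near that point. By compactness, finitely many test functions suffice. Stack them to form $w_{11}=-w_{01}$.
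\end{proof}

\subsection*{Proof of Theorem~\ref{thm:info}}
\begin{proof}
The score for $\theta_0$ is $\mathbf s=(Z\varepsilon/\sigma^2,\int Z\,dM)^\top$. Perturbing $f$, $\psi$ and $\log\lambda_0$ in directions $k$, $\chi$ and $l$ gives the nuisance scores
\begin{equation}
k(X)\varepsilon/\sigma^2+\int\{\psi'(U)k(X)+\chi(U)+l(t)\}\,dM(t).
\label{eq:nuis}
\end{equation}
The admissible directions are dense in the respective $L_2$ spaces. Scores for $\sigma$, the design and the censoring law are orthogonal to $\mathbf s$ and to \eqref{eq:nuis}. Consequently,
\begin{equation}
(a,b)\mathcal I(a,b)^\top=\inf_{k,\chi,l}\Bigl[\sigma^{-2}\E(aZ+k)^2+\E\int(bZ+\psi'k+\chi+l)^2r\varrho\,d\Lambda_0\Bigr].
\label{eq:var}
\end{equation}

Since $r\varrho$ is bounded above and below, deleting it changes \eqref{eq:var} by at most a constant factor. Jensen's inequality then allows $l$ to be taken constant and absorbed into $\chi$. Write $Z=(Z-\pi)+\pi$ and $\widetilde k=k+a\pi$. Up to constant factors, \eqref{eq:var} becomes
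\[
(a^2+b^2)\E\{\pi(1-\pi)\}+\inf_{\widetilde k,\chi}\E\bigl[\widetilde k^2+\{(b-a\psi')\pi+\chi+\psi'\widetilde k\}^2\bigr].
\]
Pointwise minimization over $\widetilde k$ leaves $\{(b-a\psi')\pi+\chi\}^2/(1+\psi'^2)$ inside the expectation. Minimization over $\chi(U)$ then gives \eqref{eq:info}.

Comparing \eqref{eq:sep} and \eqref{eq:var} gives $\mathcal I_\beta\ge\mathcal I_{\rm sep}$. Because $r\varrho$ depends only on $(t,Z,U)$, replacing $g(X)$ by $\E\{g(X)\mid Z,U\}$ cannot increase the expectation in \eqref{eq:sep}. In case (i), $Z\perp X\mid U$, so this conditional mean is a function $\chi(U)$. Taking $a=0$ and $k=0$ in \eqref{eq:var} gives the reverse inequality.

In case (ii), take $g=-Z$ and $l=0$ in \eqref{eq:sep}. The assertion about $\mathcal I$ follows from \eqref{eq:info} with $\pi(X)=Z$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $e_0$ be the constant in Proposition~\ref{prop:curve}. On $\{e_n>e_0\}$, part (i) holds because $\Theta$ is bounded. The functions $w^a_{zj}$ are supported in $I_z$ and bounded in $C^3$, uniformly over $a\in\mathcal A$. On $\{e_n\le e_0\}$, Proposition~\ref{prop:curve}(i) therefore gives $\sup_\Theta|\widehat\Psi-\Psi|=O_p(n^{-1/2}+e_n^2)$. Part (i) follows from
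\[
c_\Psi|\widehat\theta-\theta_0|\le|\Psi(\widehat\theta)|\le2\sup_\Theta|\widehat\Psi-\Psi| .
\]

For (ii), note that $\norm{w^a_{zj}-w^{\alpha_0}_{zj}}_{C^3}\le C|a-\alpha_0|$. Apply Proposition~\ref{prop:curve}(i) to this difference and Proposition~\ref{prop:curve}(ii) to $w^{\alpha_0}_{zj}$. Together with \eqref{eq:Gamma}, this gives
\[
\widehat\Psi(\theta)=\Pn\Phi+\Gamma(\theta-\theta_0)+o_p(n^{-1/2}),
\]
uniformly on balls of radius $O(n^{-1/2})$ about $\theta_0$. Put $\theta^*=\theta_0-(\Gamma^\top\Gamma)^{-1}\Gamma^\top\Pn\Phi$. Since $\theta_0$ is interior, $\theta^*\in\Theta$ with probability tending to one. The inequality $|\widehat\Psi(\widehat\theta)|\le|\widehat\Psi(\theta^*)|$ and Pythagoras' theorem give $|\Gamma(\widehat\theta-\theta^*)|^2=o_p(n^{-1})$. Finally, $\Phi$ is centered and square-integrable, so the central limit theorem applies.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:eff}}
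\begin{proof}
By Theorem~\ref{thm:info}, $\mathcal I$ is nonsingular. Let $\mathbf s^*$ be the efficient score. Conditional expectation given $(Z,U,\varepsilon,\widetilde T,\Delta)$ fixes $\mathbf s$. In \eqref{eq:nuis} it replaces $k(X)$ by $\E\{k(X)\mid Z,U\}$, which is again a function of $X$. It is a contraction, so it fixes the minimum-norm residual $\mathbf s^*$. Thus
\[
\mathbf s^*=c^*(Z,U)\varepsilon+\int b^*(t,Z,U)\,dM(t)
\]
for square-integrable $\R^2$-valued functions $c^*$ and $b^*$. Put $\omega_z(t,u)=b^*r\varrho\,p_z(u+\alpha_0z)$, with $b^*r\varrho$ evaluated at $(t,z,u)$. Orthogonality to the directions $\chi$, $l$ and $k$ in \eqref{eq:nuis} gives, respectively,
\begin{equation}
\sum_z\int\omega_z\,d\Lambda_0=0,\qquad
\sum_z\int_S\omega_z\,du=0,\qquad
c^*(z,u)=-\frac{\psi'(u)\int\omega_z\,d\Lambda_0}{p_z(u+\alpha_0z)} .
\label{eq:orth}
\end{equation}
Hence $\mathbf s^*=\mathcal T\omega$, where $\mathcal T$ is a bounded linear map from $L_2(d\Lambda_0\,du)$ to $L_2(\Pp)$. If instead $\omega_z(t,u)=w^{\alpha_0}_{zj}(u+\alpha_0z)/\Lambda_j$ on $(t_{j-1},t_j]$, then $\mathcal T\omega=\Phi$, and the first two conditions in \eqref{eq:orth} are exactly \eqref{eq:weights}.

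Approximate $\omega$ in $L_2$ by a function $\widetilde\omega$ that is a step function in $t$, and is smooth and compactly supported in the interior of $S$ in $u$. First subtract $\{2\Lambda_0(\tau)\}^{-1}\sum_z\int\widetilde\omega_z\,d\Lambda_0$. From the result, again called $\widetilde\omega$, subtract $\frac12\phi(u)\sum_z\int\widetilde\omega_z\,du$, where $\phi$ is a fixed smooth density supported in the interior of $S$. These bounded operations fix $\omega$, preserve the form of the approximation, and enforce both constraints.

Take $I_z^+=S+\alpha_0z$, and take $I_z$ large enough to contain the supports of the resulting weights. We obtain weight systems with $q=2$ for which $\Phi\to\mathbf s^*$ in $L_2(\Pp)$. Direct calculation from \eqref{eq:Phi} gives $\Gamma=-\E(\Phi\mathbf s^\top)$. Hence $\Gamma\to-\mathcal I$ and $V\to\mathcal I^{-1}$.

To make such a system identifying, append a small multiple of the weights in Lemma~\ref{lem:weights}(i), divided equally among the $J$ time intervals. The resulting change in $V$ tends to zero with the multiple.
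\end{proof}

\subsection*{Proof of Theorem~\ref{thm:minimax}}
\begin{proof}
We use Theorem 11.3 of \citet{gyorfi2002}. It states that, for a bounded regression function and bounded conditional variance, truncated least squares over a linear space of dimension $D$ has expected squared $L_2$ error at most $CD(1+\log n')/n'$ plus eight times the squared approximation error. This holds for every design. Piecewise polynomials in each arm have squared approximation error $O(D^{-2s/d})$. Optimizing $D$ gives $\E e_n^2\le C(n^{-1}\log^2n)^{2s/(2s+d)}$. Part (i) follows from Lemma~\ref{lem:weights} and Theorem~\ref{thm:main}.

For (ii), take $\alpha_0=0$, $\sigma=1$, $\lambda_0=1$, $C=\tau=1$ and $\Pp(Z=1)=1/2$. Let $f_*$ be a smooth function of $x_1$ that equals $x_1$ for $x_1\le2$ and $x_1-3$ for $x_1\ge3$. Let $X_1$ be uniform on $[3,4]$ among controls.

If $s\ge d/2$, let $X_1$ be uniform on $[0,1]$ among treated subjects, and take $f=f_*$ and $\psi(u)=u^2$. The sample laws with $\beta_0=0$ and $\beta_0=3n^{-1/2-\kappa}$ have Kullback--Leibler divergence $O(n^{-2\kappa})$, which proves the claim.

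Now let $s<d/2$. We may assume $\kappa<2s/d$. We construct two priors with matching moments, following the method of \citet{lepski1999} and \citet{cai2011}. Fix an integer $k>2/\kappa$ and set
\[
m=\lceil n^{(1+\kappa)/(2s+d)}\rceil,\qquad H=m^d,\qquad \delta=m^{-s}/\log m,\qquad \nu=H^{-1}\log^2H .
\]
Then $n\delta^2/H\le n^{-\kappa}$, $\nu=o(\delta)$, and $n/H$ grows polynomially. Under both priors, use the link
\[
\psi(u)=u^2+\delta^2\chi(u/\delta),\qquad\chi(v)=\cos(2\pi v)/100 .
\]
It satisfies $1\le\psi''\le3$.

\emph{Matching moments.} The functions $1,\chi,\ldots,\chi^{k-1}$ are linearly independent. For each $b$, there is therefore a unique function $\rho_1$ in their span with $\int_0^1\chi^l\rho_1=\int_0^1(\chi-b)^l$ for $0\le l<k$. It tends uniformly to one as $b\to0$. Fix $b>0$ such that $1/2\le\rho_1\le3/2$, and put $\rho_0=1$. By the binomial theorem,
\[
\int_0^1(\chi+b)^l\rho_1=\int_0^1\chi^l\rho_0,\qquad 0\le l<k .
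\]

Let $g_k$ be the density of a sum of $k$ independent uniform variables on $[0,1]$. Its Fourier transform vanishes to order $k$ at the nonzero integer frequencies. Therefore $\sum_{i\in\mathbb Z}(v+i)^jg_k(v+i)$ is constant in $v$ for $j<k$, and equals one for $j=0$. Under hypothesis $\iota\in\{0,1\}$, let $\xi$ have density $g_k\rho_\iota$, and put $\zeta=\chi(\xi)+\iota b$. Periodicity gives
\begin{equation}
\E(\xi^j\zeta^l)=\int v^jg_k(v)\,dv\int_0^1(\chi+\iota b)^l\rho_\iota,\qquad j,l<k .
\label{eq:match}
\end{equation}
These moments do not depend on $\iota$.

\emph{The two priors.} Set $\beta_0=\iota b\delta^2$. For $i=0,\ldots,H-1$, write $i/H=\sum_{l=1}^di_lm^{-l}$ in base $m$, and define $x^{(i)}=(i/H,i_2/m,\ldots,i_d/m)$. These points are at least $1/m$ apart in the maximum norm. A treated subject is assigned a uniformly chosen cell $i$ and an independent uniform $W\in[0,1]$. Its covariate is
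\[
X=x^{(i)}+\bigl(\min\{\nu,1/(4m)\}\,W,\,0,\ldots,0\bigr).
\]
The design is the same under both hypotheses and has no overlap.

Draw independent copies $\xi_i$ of $\xi$, put $u_i=\delta\lfloor i/(H\delta)\rfloor$, and require
\[
f(X)=u_i+\delta\xi_i+\nu W\qquad\text{in cell }i .
\]
On this cell, $f-f_*$ agrees with an affine function of $x_1$ that is bounded by $(k+1)\delta+2\nu$ within distance $1/(2m)$ of $x^{(i)}$. Multiply that function by a smooth cutoff at scale $1/m$, equal to one within distance $1/(4m)$ and supported within distance less than $1/(2m)$. These perturbations have disjoint supports, and their sum has $C^s$ norm $O(\delta m^s)=o(1)$. Adding the sum to $f_*$ defines $f$.

It remains to check the density of the treated scores. Each interior lattice point of $\delta\mathbb Z\cap[0,1]$ equals $u_i$ for $H\delta+O(1)$ cells. On $[1/16,15/16]$, the densities of the variables $u_i+\delta\xi_i$ thus sum to $\{1+o(1)\}H\rho_\iota(u/\delta)$. Divide this range into intervals of length $\nu/2$. Their expected counts are of order $\log^2H$. By Chernoff's inequality, all counts are within a factor two of their means with probability tending to one. The conditional density of $U$ at $u$ in the treated arm is $(H\nu)^{-1}$ times the count in $[u-\nu,u]$. It therefore lies between absolute positive constants on $I_1^+$. Both priors consequently give probability $1-o(1)$ to $\mathcal P_s$.

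\emph{Indistinguishability.} Condition on all $(Z,X)$. With probability tending to one, every cell contains at most $n/H$ subjects. The controls have the same law under both hypotheses. In cell $i$, the log hazard is
\[
(u_i+\nu W+\delta\xi_i)^2+\delta^2\zeta_i+O(\delta\nu).
\]
Dropping the last term changes the sample law by a Kullback--Leibler divergence $O(n\delta^2\nu^2)=o(1)$, uniformly in the $\xi_i$.

After this change, the density of the data in the cell is $Q_i(\delta\xi_i,\delta^2\zeta_i)$. Here $Q_i(x,y)$ is the product density with auxiliary means $u_i+\nu W+x$ and log hazards $(u_i+\nu W+x)^2+y$. For bounded $(x,y)$, the first derivatives of $\log Q_i$ are sums of independent centered variables with bounded moments of every order. They are $O\{(n/H)^{1/2}\}$ in every $L_p(Q_i)$ with $p<\infty$. Higher derivatives are $O(n/H)$ in the same norms. By the chain rule and H\"older's inequality, each derivative of $Q_i$ of order $k$ has $L_1$ norm $O\{(n/H)^{k/2}\}$.

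Expand $Q_i$ about $(0,0)$. By \eqref{eq:match}, the terms of degree below $k$ have the same average under both priors. The two mixtures for one cell thus differ by $O\{(n\delta^2/H)^{k/2}\}$ in total variation. Cells are independent, so the total distance is at most $CHn^{-\kappa k/2}+o(1)=o(1)$. Conditioning the priors on $\mathcal P_s$ changes it by $o(1)$.

The two values of $\beta_0$ differ by $b\delta^2$, which exceeds $2n^{-\gamma-\kappa}$ for large $n$. An estimator that is within $n^{-\gamma-\kappa}$ of one value is therefore not within that distance of the other. Its two average error probabilities sum to at least $1-o(1)$.
\end{proof}

\section{Details for the grouping argument}
\label{app:group}

Assumptions~\ref{ass:reg} and \ref{ass:overlap} and condition \eqref{eq:h} are in force. Fix an arm $z$, condition on $\widehat\mu$, and write $h=h_n$. For an interval $B$ with midpoint $c_B$, let $P_B$ be the probability of its group. Let $m_B$ and $v_B$ be the mean and variance of $\mu$ within the group. For $B=B_k$ we use the subscript $k$ and put $\ell_k=|B_k|$.

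\subsection{The partition}

A small $L_2$ error does not prevent some groups from being nearly empty or badly centered. The stopping rule, which is of Calder\'on--Zygmund type, keeps wider groups in those places. The next lemma shows that their total cost is of order $e_n^2$.

\begin{lemma}
\label{lem:partition}
There is a constant $e_0>0$ such that, uniformly over $\widehat\mu$ with $e_n\le e_0$, the following hold with probability tending to one. For all $k$,
\begin{equation}
\ell_k>h/2,\qquad \tfrac12\le\ell_{k+1}/\ell_k\le2,\qquad P_k\ge\ell_k/(5L),\qquad|m_k-c_k|\le3\ell_k .
\label{eq:p1}
\end{equation}
Moreover,
\begin{equation}
\sum_{k:\ell_k>h}\ell_k^3\le Ce_n^2,\qquad\sum_k(\ell_k^3+\ell_kv_k)\le C(h^2+e_n^2).
\label{eq:p2}
\end{equation}
\end{lemma}

\begin{proof}
Put $F_B=\E(Y-c_B;Z=z,\widehat\mu\in B)=P_B(m_B-c_B)$. Let $\widehat P_B$ and $\widehat F_B$ be the empirical versions from the second part. For dyadic $B$ with $|B|>h/2$, both have fourth central moments at most $C(P_B+|B|)^2/n'^2$. By Markov's inequality, the bounds
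\[
|\widehat P_B-P_B|\le\frac{P_B+|B|/L}{100},\qquad|\widehat F_B-F_B|\le|B|\,\frac{P_B+|B|/L}{100}
\]
fail with probability at most $Cn'^{-2}|B|^{-6}$. They thus hold for all such $B$ outside an event of probability $O(n'^{-2}h^{-7})=o(1)$. When they hold:
\begin{itemize}
\item an accepted interval has $P_B\ge|B|/(5L)$ and $|m_B-c_B|\le3|B|$;
\item a rejected interval has $P_B<|B|/(3L)$ or $|m_B-c_B|>|B|$.
\end{itemize}

Consider a rejected interval with $P_B<|B|/(3L)$. The probability that $Z=z$ and $\mu$ lies in the middle half of $B$ is at least $|B|/(2L)$. A portion at least $|B|/(6L)$ of this probability has $\widehat\mu\notin B$. Hence
\[
\E\{(\widehat\mu-\mu)^2;Z=z,\mu\in B\}\ge|B|^3/(96L).
\]
For any other rejected interval, the group mean of $\mu-\widehat\mu$ exceeds $|B|/2$ in absolute value. Hence
\[
\E\{(\widehat\mu-\mu)^2;Z=z,\widehat\mu\in B\}\ge|B|^3/(12L).
\]
Every disjoint family of rejected intervals therefore satisfies $\sum|B|^3\le108Le_n^2$.

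The first two properties in \eqref{eq:p1} follow from the splitting rule. A final interval longer than $h$ has either a rejected half or a final neighbor twice as long. Each interval can be this longer neighbor at most twice. Thus $\Sigma=\sum_{\ell_k>h}\ell_k^3$ satisfies $\Sigma\le864Le_n^2+\Sigma/4$, which is the first bound in \eqref{eq:p2}. For small $e_0$, the initial interval must then have been bisected. All final intervals are therefore accepted, which completes \eqref{eq:p1}.

Finally, $v_k\le\ell_k^2+2\E\{(\widehat\mu-\mu)^2\mid\text{group }k\}$ and $\ell_k\le5LP_k$. Summation gives the second bound in \eqref{eq:p2}.
\end{proof}

\subsection{Integrals along the estimated curve}

\begin{proposition}
\label{prop:curve}
There is a constant $e_0>0$ such that the following hold for functions $w$ supported in $I_z$.
\begin{enumerate}[label=(\roman*)]
\item On $\{e_n\le e_0\}$,
\[
\sup_{\norm w_{C^3}\le1}\Bigl|\widehat{\mathcal L}_{zj}(w)-\int w\eta_{zj}\Bigr|=O_p(n^{-1/2}+e_n^2).
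\]
The bound is uniform over laws that share $L$, the intervals and a positive lower bound on $\Lambda_j$.
\item If $e_n=o_p(h_n)$, then for each fixed smooth $w$,
\[
\widehat{\mathcal L}_{zj}(w)-\int w\eta_{zj}=\Pn\Bigl\{\ind(Z=z)\frac{w(\mu)}{p_z(\mu)}D_j\Bigr\}+o_p(n^{-1/2}).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Drop the indices $z,j$. Time integrals are over $(t_{j-1},t_j]$. Condition on the first two parts, on the event in Lemma~\ref{lem:partition}. Fix a compact interval $I'$ with $I_z\subset\operatorname{int}I'$ and $I'\subset\operatorname{int}I_z^+$. For now, let $w$ be supported in $I'$ with $\norm w_{C^1}\le1$. By \eqref{eq:p2}, we may reduce $e_0$ so that, for large $n$, the first two and last two midpoints $c_k$ are farther than $4\max_k\ell_k$ from $I'$. This removes all boundary terms below.

\emph{Step 1: population groups lie close to the curve.} Let $r_k(t)=\E\{R(t)\mid k\}$ and $dA_k(t)=\E\{dN(t)\mid k\}/r_k(t)$, where conditioning on $k$ means membership of group $k$. Then
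\begin{equation}
\frac{dA_k}{d\Lambda_0}=\E(\varrho\mid k)+\frac{\Cov(r,\varrho\mid k)}{r_k}
=\exp\{\beta_0z+\psi(m_k-\alpha_0z)\}+O(v_k).
\label{eq:haz}
\end{equation}
Indeed, $r$ and $\varrho$ are Lipschitz functions of $\mu$, and $\varrho$ has a Lipschitz derivative. Put $a_k=\int dA_k$ and $\eta_k=\eta(m_k)$. It follows that $\log a_k=\eta_k+b_k$, with $|b_k|\le Cv_k$.

\emph{Step 2: sampling error within groups.} Let $n_k$ be the size of group $k$ in the main part. Since $\sum_k(nP_k)^{-1}\le C/(nh^2)\to0$, Chebyshev's inequality gives
\begin{equation}
\max_k|n_k/(n_*P_k)-1|\to_p0 .
\label{eq:counts}
\end{equation}
Condition on the group labels, with $n_k\ge cn\ell_k$ for all $k$. Within group $k$ the subjects are independent and identically distributed. Each $M_i^k=N_i-\int_0^\cdot R_i\,dA_k$ is a martingale for the filtration generated by the observed event and censoring processes. Define
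\[
x_k=\frac1{n_ka_k}\sum_{i\in k}\int\frac{dM_i^k}{r_k},\qquad y_k=\bar Y_k-m_k .
\]
The pairs $(x_k,y_k)$ are independent and centered, with variances at most $C/n_k$. Also $\E y_k^4\le C/n_k^2$.

Let $\widehat r_k$ be the empirical at-risk fraction, and put $\widetilde r_k=\max\{\widehat r_k,r_k(\tau)/2\}$. When $\widehat r_k(\tau)\ge r_k(\tau)/2$,
\[
\widehat A_k-a_k=\frac1{n_k}\sum_{i\in k}\int\frac{dM^k_i}{\widetilde r_k}.
\]
By the martingale isometry, the right side has second moment at most $C/n_k$. Its difference from $a_kx_k$ has second moment at most $Cn_k^{-1}\sup_t\E(\widehat r_k-r_k)^2\le C/n_k^2$.

Let $\mathcal F$ be the event that $\widehat r_k(\tau)\ge r_k(\tau)/2$, $\widehat A_k\ge a_k/2$ and $|y_k|\le\ell_k$ for all $k$. The preceding moment bounds give
\[
\Pp(\mathcal F^c)\le C\{(nh^2)^{-1}+n^{-2}h^{-7}\}\to0 .
\]
On $\mathcal F$, expansion of the logarithm yields
\[
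\log\widehat A_k=\eta_k+b_k+x_k+\epsilon_k,\qquad\E(|\epsilon_k|\ind_{\mathcal F})\le C/n_k .
\]

\emph{Step 3: expansion of the polygonal integral.} Put
\[
\omega_k=\frac12\int_{m_{k-1}}^{m_{k+1}}w,\qquad
\gamma_k=\frac12w(m_k)(\eta_{k+1}-\eta_{k-1}),\qquad
d_k=\int_{m_k}^{\bar Y_k}w .
\]
By \eqref{eq:p1}, $\omega_k$ and $\gamma_k$ are $O(\ell_k)$. Also $|d_k|\le|y_k|$ and $d_k=w(m_k)y_k+O(y_k^2)$. On $\mathcal F$,
\[
\widehat{\mathcal L}(w)=\sum_k(\eta_k+b_k+x_k+\epsilon_k)\{\omega_k+(d_{k+1}-d_{k-1})/2\}.
\]
Apart from $\sum_k\omega_kx_k$, there are four kinds of terms.
\begin{enumerate}[label=(\alph*)]
\item Rearrangement gives $\sum_k\eta_k\omega_k=\sum_k\frac12(\eta_k+\eta_{k+1})\int_{m_k}^{m_{k+1}}w$. Since $w$ and $\eta'$ are Lipschitz, each summand equals $\int_{m_k}^{m_{k+1}}w\eta+O(\ell_k^3)$. The oriented integrals telescope, whether or not the $m_k$ are increasing. The total is $\int w\eta+O(\sum_k\ell_k^3)$.
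\item The factor in braces is $O(\ell_k)$ on $\mathcal F$. The terms containing $b_k$ or $\epsilon_k$ therefore have expected absolute sum on $\mathcal F$ at most $C(\sum_k\ell_kv_k+K/n)$.
\item Summation by parts gives $\frac12\sum_k\eta_k(d_{k+1}-d_{k-1})=-\sum_k\gamma_ky_k+O(\sum_k\ell_ky_k^2)$. The remainder has expected absolute value at most $CK/n$.
\item The variables $x_kd_{k+1}$ are centered and uncorrelated, since $x_k$ is centered and independent of all later groups. Their sum has second moment at most $C\sum_k(n\ell_k)^{-2}\le Cn^{-2}h^{-3}$. The same argument applies to $\sum_kx_kd_{k-1}$.
\end{enumerate}
Since $K\le C/h$, Lemma~\ref{lem:partition} and \eqref{eq:h} now give
\begin{equation}
\widehat{\mathcal L}(w)-\int w\eta=\sum_k(\omega_kx_k-\gamma_ky_k)+\mathrm{Rem},\qquad
\E(|\mathrm{Rem}|\ind_{\mathcal F})\le C(e_n^2+h^2+n^{-3/5}).
\label{eq:exp}
\end{equation}
The linear term has variance at most $C\sum_k\ell_k^2/n_k\le C/n$.

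The event $\mathcal F$ does not depend on $w$, and the left side of \eqref{eq:exp} is linear in $w$. Its expected absolute value on $\mathcal F$ is thus at most $C\norm w_{C^1}(n^{-1/2}+e_n^2)$. Now let $w$ be supported in $I_z$ with $\norm w_{C^3}\le1$. Expand it in a Fourier series on $I_z^+$, and multiply each term by a fixed smooth cutoff that equals one on $I_z$ and is supported in $I'$. The $l$th coefficient is $O\{(1+|l|)^{-3}\}$ uniformly in $w$. The $l$th modified basis function has $C^1$ norm $O(1+|l|)$. Summing over $l$ proves (i).

\emph{Step 4: the limit of the linear term.} By passing to subsequences, we may treat $\widehat\mu$ and the partition as deterministic, with $e_n=o(h)$. The remainder in \eqref{eq:exp} is then $o_p(n^{-1/2})$. On group $k$, for $2\le k\le K-1$, define
\[
\varphi_n(O)=\frac{\omega_k}{P_ka_k}\int\frac{dM^k}{r_k}-\frac{\gamma_k}{P_k}(Y-m_k),
\]
and set $\varphi_n=0$ elsewhere. By \eqref{eq:counts} and a conditional variance calculation, the linear term is the average of $\varphi_n$ over the main part, up to $o_p(n^{-1/2})$. The function $\varphi_n$ is centered and bounded by $C(1+|\varepsilon|)$. It therefore suffices to prove that
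\begin{equation}
\varphi_n\to\ind(Z=z)\,w(\mu)D_j/p_z(\mu)\quad\text{in probability}.
\label{eq:limit}
\end{equation}
Dominated convergence then gives convergence in $L_2$, and $n_*/n\to1$ gives (ii).

Consider the full grid of dyadic intervals at the finest level, omitting the two end intervals. Let $\bar p_B$ be the average of $p_z$ over $B$, and put
\[
\kappa_B=\Pp\{Z=z,\ind(\widehat\mu\in B)\ne\ind(\mu\in B)\}
+h^{-1}\E(|\widehat\mu-\mu|;Z=z,\widehat\mu\in B)+\int_B|p_z-\bar p_B| .
\]
We claim that $\sum_B\kappa_B\to0$. For each small $c>0$, the first terms sum to at most $2\Pp(|\widehat\mu-\mu|>ch)+Cc$, because $p_z\le L$. The second terms sum to at most $e_n/h$. The third terms sum to $o(1)$ by the $L_1$ convergence of dyadic averages. This proves the claim.

By \eqref{eq:p2}, the final intervals longer than $h$ have total length at most $Ce_n^2/h^2=o(1)$. We may thus discard grid intervals of total length $o(1)$ so that each remaining interval and its two neighbors belong to the partition and have $\kappa_B=o(h)$, uniformly. For these intervals, the definition of $\kappa_B$ gives
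\[
P_B=|B|\bar p_B+o(h),\qquad|P_B(m_B-c_B)|\le Ch\kappa_B=o(h^2),\qquad v_B=o(1).
\]
In particular, $m_B=c_B+o(h)$.

Outside an event of probability $o(1)$, a subject with $Z=z$ and $\mu\in I_z^+$ has both $\mu$ and $\widehat\mu$ in one such interval $B_k$. For this subject,
\[
\omega_k/P_k\to w(\mu)/p_z(\mu),\qquad
\gamma_k/P_k\to w(\mu)\psi'(U)/p_z(\mu),\qquad m_k\to\mu
\]
in probability. By \eqref{eq:haz} and the Lipschitz property of $r$, we also have $dA_k/d\Lambda_0\to\varrho$ and $r_k\to r(\cdot\mid z,U)$, uniformly in time. For a subject with $\mu\notin I_z^+$, the function $\varphi_n$ vanishes unless $|\widehat\mu-\mu|$ exceeds a fixed positive constant. This proves \eqref{eq:limit}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Athey and Imbens(2006)]{athey2006} Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74, 431--497.
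\bibitem[Cai and Low(2011)]{cai2011} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem[Clivio et al.(2026)]{clivio2026} Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.
\bibitem[D'Amour et al.(2021)]{damour2021} D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{J. Econometrics} 221, 644--654.
\bibitem[Escanciano et al.(2016)]{escanciano2016} Escanciano, J. C., Jacho-Ch\'avez, D. and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. \emph{Quant. Econ.} 7, 561--589.
\bibitem[Gy\"orfi et al.(2002)]{gyorfi2002} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
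\bibitem[Hansen(2008)]{hansen2008} Hansen, B. B. (2008). The prognostic analogue of the propensity score. \emph{Biometrika} 95, 481--488.
\bibitem[H\"ardle and Marron(1990)]{hardle1990} H\"ardle, W. and Marron, J. S. (1990). Semiparametric comparison of regression curves. \emph{Ann. Statist.} 18, 63--89.
\bibitem[Huang(1999)]{huang1999} Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. \emph{Ann. Statist.} 27, 1536--1563.
\bibitem[Lepski et al.(1999)]{lepski1999} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem[Mammen et al.(2016)]{mammen2016} Mammen, E., Rothe, C. and Schienle, M. (2016). Semiparametric estimation with generated covariates. \emph{Econometric Theory} 32, 1140--1177.
\bibitem[Pinkse and Robinson(1995)]{pinkse1995} Pinkse, C. A. P. and Robinson, P. M. (1995). Pooling nonparametric estimates of regression functions with a similar shape. In \emph{Advances in Econometrics and Quantitative Economics}. Blackwell.
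\bibitem[Robins et al.(2008)]{robins2008} Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\bibitem[Sasieni(1992)]{sasieni1992} Sasieni, P. (1992). Non-orthogonal projections and their application to calculating the information in a partly linear Cox model. \emph{Scand. J. Statist.} 19, 215--233.
\bibitem[Shirota(2026)]{shirota2026} Shirota, S. (2026). Functional-specific information borrowing under limited overlap. arXiv:2610.41753.
\bibitem[Wald(1940)]{wald1940} Wald, A. (1940). The fitting of straight lines if both variables are subject to error. \emph{Ann. Math. Statist.} 11, 284--300.
\bibitem[Wang et al.(2026)]{wang2026} Wang, X., Li, K., Yang, L. and Ma, W. (2026). Information borrowing for Cox regression with an auxiliary outcome. arXiv:2609.33069.
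\bibitem[Wu and Fukumizu(2022)]{wu2022} Wu, P. and Fukumizu, K. (2022). $\beta$-Intact-VAE: identifying and estimating causal effects under limited overlap. In \emph{International Conference on Learning Representations}.
\bibitem[Zhou et al.(2024)]{zhou2024} Zhou, Y., Tang, D., Kong, D. and Wang, L. (2024). Promises of parallel outcomes. \emph{Biometrika} 111, 537--550.
\end{thebibliography}

\end{document}
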